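# Noise-Optimal ADMM-Based Federated Learning: Uplink and Downlink SNRs Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over analog links must cope with noise in both directions and with clients that participate only occasionally. We determine the exact asymptotic accuracy of power-limited linear protocols for federated weighted least-squares (WLS) regression in this setting. We first show that RERCE-Fed, an algorithm based on the alternating direction method of multipliers (ADMM) and reported to have a finite steady-state mean-square error (MSE), in fact diverges. We then propose Echo-Fed, which uses the same number of transmissions and one local solve per scheduled client. Its MSE vanishes as $1/n$ after $n$ rounds, for every penalty parameter and participation level. We obtain the limiting error covariance in closed form at the server and at every client, also for smooth non-quadratic losses. Each link enters only through the sum of its uplink and downlink signal-to-noise ratios (SNRs), so its better direction determines its accuracy. Finally, for full-rank local WLS problems, we prove that no asymptotically unbiased linear protocol with the same power budget does better at any node, even if it knows all data matrices and has a separate downlink to each client.

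## I. Introduction

Federated learning lets a server and many clients fit a common model while the data stay on the clients [2]. In wireless networks, model vectors can be sent as uncoded analog signals. Every message then arrives with additive noise, transmit power is limited, and only some clients can be served in each round.

Several remedies for link noise are known. Wei and Shen [3] preserve the $O(1/n)$ rate of FedAvg under direct model transmission by letting the SNR grow quadratically. Zhang and Mou [4] supplement the analog links with a coded channel. For persistent noise, variance-reduced gradient tracking attains an MSE of $O(n^{-1+\delta})$ [5] and $O(1/n)$ [6], and a federated version appears in [7]. Order-wise limits for analog gradient transmission are given in [8]. These works concern orders of convergence. They do not identify the smallest achievable error when both directions are noisy.

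ADMM has long been used over noisy links [9]. Lari, Arablouei, Gogineni, and Werner [1] combine it with random scheduling and eliminate its dual variables. Their main result states that the resulting algorithm, RERCE-Fed, is asymptotically unbiased and has a finite steady-state MSE.

A sharp answer is known for a simpler task. When one terminal sends a known scalar to another by linear coding with noisy feedback, the output SNR is at most the sum of the forward and feedback SNRs [10], [11]. Nam *et al.* [12] give codes that approach this Elias–Butman bound. In FL, however, no terminal knows the target, and it depends on matrices held by different clients. In addition, one broadcast must serve a changing set of clients.

In this paper, we solve the federated problem. Our contributions are:

- We show that the MSE of RERCE-Fed grows at least linearly, so the main result of [1] does not hold as stated (Proposition 1).
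- We propose Echo-Fed, which has zero steady-state MSE at bounded power, and compute its exact $1/n$ error covariance at every node (Theorems 1 and 2).
- We prove a lower bound for all linear protocols that matches this covariance, including the constant (Theorem 3).

We build on the reflection form of ADMM [13]–[15], passivity arguments for imperfect links [16], and iterate averaging [17]. The lower bound extends that of Elias and Butman.

Section II describes the model and examines RERCE-Fed. Section III presents Echo-Fed, and Section IV analyzes it. Section V compares it with conventional signaling, and Section VI concludes. Proofs are in the appendices.

## II. Federated Learning over Noisy Channels

The network has a server, called node $0$, and clients $k=1,\dots,K$, with $K\ge2$.

### A. Federated Weighted Least-Squares Regression

Client $k$ holds $X_k\in\mathbb R^{d_k\times L}$, a response vector $y_k$, and a weight matrix $W_k\succ0$. Its loss is $J_k(w)=\|y_k-X_kw\|_{W_k}^2$. Set
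$$H_k=2X_k^\top W_kX_k,\qquad b_k=2X_k^\top W_ky_k,\qquad H=\sum_kH_k,$$
and assume $H\succ0$. The minimizer of $\sum_kJ_k$ and the optimal dual variables are
$$w^\star=H^{-1}\sum_kb_k,\qquad z_k^\star=-\nabla J_k(w^\star)=b_k-H_kw^\star .$$
Note that $\sum_kz_k^\star=0$. For a penalty parameter $\rho>0$, the local ADMM step is
$$P_k(v)=\arg\min_w\Big\{J_k(w)+\frac\rho2\|w-v\|^2\Big\}=N_k(b_k+\rho v),\qquad N_k=(H_k+\rho I)^{-1}.$$

### B. Communication Noise and Random Scheduling

In round $n\ge1$, a set $\mathcal S_n$ of clients is scheduled, and $a_{k,n}$ is the indicator of $k\in\mathcal S_n$. A scheduled client receives $s_{k,n}+\zeta_{k,n}$ and sends $x_{k,n}$, which arrives as $x_{k,n}+\eta_{k,n}$. All these vectors lie in $\mathbb R^L$. The downlink is a *broadcast* if $s_{k,n}=s_n$ for all $k$.

**A1:** The vectors $\eta_{k,n}$ and $\zeta_{k,n}$ are mutually independent and zero-mean, with covariances $\sigma_{\eta_k}^2I\succ0$ and $\sigma_{\zeta_k}^2I\succ0$.

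**A2:** The sets $\mathcal S_n$ are independent of one another and of the noise, and $\mathbb E a_{k,n}=\bar a=C/K$ with $1\le C\le K$.

A2 covers both uniform subsets of size $C$ and independent Bernoulli scheduling. We define
$$\frac1{\sigma_k^2}=\frac1{\sigma_{\eta_k}^2}+\frac1{\sigma_{\zeta_k}^2},\qquad \theta_k=\frac{\sigma_{\zeta_k}^2}{\sigma_{\eta_k}^2+\sigma_{\zeta_k}^2}.\tag{1}$$

### C. Linear Protocols and Power Budget

A protocol is *linear* if each node's messages and estimates are linear functions of what it has received and, for client $k$, of $y_k$. The coefficients may depend on time, on all the $X_j$ and $W_j$, on the entire schedule, and on shared random seeds independent of the noise. They may not depend on $y=(y_1,\dots,y_K)$. Memory is unrestricted.

Without a power limit, amplification would remove the noise. We therefore fix a set of responses on which the transmitters must respect a budget. With $\kappa=(K-1)/K$, let
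$$\Pi=\|w^\star\|^2+\frac{\kappa}{\rho^2}\sum_k\|z_k^\star\|^2,\qquad \mathcal Y=\{y:\Pi\le R^2\}.\tag{2}$$
This bounds the size of the solution and the usual measure of heterogeneity at the optimum. Indeed, for any $R,G>0$, the choice $\rho=\sqrt{K-1}\,G/R$ turns (2) into
$$\frac{\|w^\star\|^2}{R^2}+\frac1{KG^2}\sum_k\|\nabla J_k(w^\star)\|^2\le1.$$
A protocol *meets the budget* if, for all $y\in\mathcal Y$ and all $k$,
$$\limsup_{n\to\infty}\frac1{n\bar a}\sum_{t\le n}\mathbb E\big[a_{k,t}\|x_{k,t}\|^2\big]\le R^2,\qquad \limsup_{n\to\infty}\frac1{n\bar a}\sum_{t\le n}\mathbb E\big[a_{k,t}\|s_{k,t}\|^2\big]\le R^2.\tag{3}$$
Unequal transmitter budgets can be absorbed into the noise variances.

### D. Noise Accumulation after Dual Variable Elimination

RERCE-Fed [1, Algorithm 1] broadcasts $s_n=2w_{0,n}-w_{0,n-1}$ and iterates
$$w_{k,n+1}=w_{k,n}+a_{k,n}\rho N_k(s_n+\zeta_{k,n}-w_{k,n}),\qquad w_{0,n+1}=\frac1C\sum_{k\in\mathcal S_n}(w_{k,n+1}+\eta_{k,n}).\tag{4}$$
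In our indexing, it starts from $w_{k,1}=N_kb_k$ and $w_{0,0}=0$. The value $w_{0,1}$ is zero in [1, Algorithm 1] and $K^{-1}\sum_kN_kb_k$ in [1, Section II-B]. The MSE studied there is
$$\mathcal E_n=\sum_{k=1}^K\mathbb E\big[\|w_{k,n}-w^\star\|^2+\|w_{k,n-1}-w^\star\|^2\big].$$

**Proposition 1:** Under A1–A2, recursion (4) satisfies $\liminf_n\mathcal E_n/n>0$ for every $\rho$, every $C$, and every deterministic initialization. If $C<K$ and $\sum_kN_kb_k\ne0$, then under either initialization above, the means $\mathbb Ew_{k,n}$ do not all converge to $w^\star$.

*Proof:* See Appendix A.

*Remark 1:* The cause is a conserved quantity that noise turns into a random walk, as in noisy average consensus [18]. The argument in [1, Appendix C] excludes this through an identity $\mathcal B\bar N=0$. Since $\bar N$ is invertible, this would force $\mathcal B=0$, although the block rows of $\mathcal B$ must sum to $I$.

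## III. Noise-Optimal FL over Noisy Channels

We now construct Echo-Fed, suppressing the round index where possible.

### A. Two Copies of the ADMM Variables

For link $k$, the client stores $p_k^+,p_k^-\in\mathbb R^L$, and the server stores $q_k^+,q_k^-\in\mathbb R^L$. Both $p_k^\pm$ and $q_k^\pm$ estimate $w^\star\pm z_k^\star/\rho$. The model estimates and the two ADMM reflections are
$$w_k=P_k(p_k^-),\quad u_k=2w_k-p_k^-,\qquad w_0=\frac1K\sum_kq_k^+,\quad v_k=2w_0-q_k^+.\tag{5}$$
ADMM needs $u_k$ to reach the server and $v_k$ to reach the client. In Echo-Fed, each receiver also echoes its copy, so that both directions carry both variables.

### B. Two-Way Signaling

In each round, a shared seed supplies fresh independent uniform signs $\varepsilon_k,\chi_k\in\{\pm1\}$, $k=1,\dots,K$, independent of the noise and the schedule. A scheduled client sends $x_k=p_k^+$ if $\varepsilon_k=1$ and $x_k=p_k^-$ otherwise. With $\tau_n=n^{-1/6}$, the server broadcasts the single vector
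$$s=w_0+\sum_{j=1}^K\Big[\sqrt\kappa\,\varepsilon_j(q_j^+-w_0)+\tau_n^{-1}\chi_j(q_j^--v_j)\Big].\tag{6}$$
Define the scalars
$$\psi_k=\frac1{\sqrt\kappa}\Big(\varepsilon_k-\frac1K\sum_j\varepsilon_j\Big),\qquad \phi_k^+=1+\psi_k,\qquad \phi_k^-=1-\psi_k+\tau_n\chi_k .$$
Then $\mathbb E\psi_k=0$, $\mathbb E\psi_k^2=1$, and $\sqrt\kappa\,\mathbb E[\psi_k\varepsilon_j]=\mathbf 1_{\{j=k\}}-1/K$. Write $\mathbb E_n$ for expectation given all rounds before $n$. Since $\sum_j(q_j^+-w_0)=0$, we have $\mathbb E_n[\psi_ks]=q_k^+-w_0$, and hence
$$\mathbb E_n[\phi_k^\pm s]=q_k^\pm .\tag{7}$$

Both ends can now estimate the mismatch $d_k^\pm=q_k^\pm-p_k^\pm$. The client and the server compute, respectively,
$$\begin{aligned}\hat d_k^\pm&=\phi_k^\pm(s+\zeta_k)-p_k^\pm,\\ \check d_k^\pm&=(1\pm\varepsilon_k)\big(q_k^\pm-(x_k+\eta_k)\big)-\frac{1-\theta_k}{\theta_k}\big(\phi_k^\pm s-q_k^\pm\big).\end{aligned}\tag{8}$$
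By (7) and the identity $(1\pm\varepsilon_k)x_k=(1\pm\varepsilon_k)p_k^\pm$, both have conditional mean $d_k^\pm$.

The term $\phi_k^\pm s-q_k^\pm$ is the interference that the shared broadcast causes at client $k$. The server knows it exactly, and (8) is arranged so that it cancels:
$$\theta_k\check d_k^\pm+(1-\theta_k)\hat d_k^\pm=(1\pm\theta_k\varepsilon_k)d_k^\pm-\xi_k^\pm,\tag{9}$$
where
$$\xi_k^\pm=\theta_k(1\pm\varepsilon_k)\eta_k-(1-\theta_k)\phi_k^\pm\zeta_k .$$

### C. Echo-Fed

> **Algorithm 1: Echo-Fed.**
>
> **Parameters:** $\rho>0$, $\gamma_n=n^{-2/3}$, $\tau_n=n^{-1/6}$, and $\theta_k$ from (1).
>
> **Initialization:** $p_k^\pm=q_k^\pm=0$.
>
> **For** $n=1,2,\dots$, the server broadcasts (6), and each $k\in\mathcal S_n$ sends $x_k$. The copies for $k\notin\mathcal S_n$ stay unchanged. The others are updated from their values at the start of the round.
>
> **Client update:**
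> $$p_k^+\leftarrow p_k^++\tfrac{\gamma_n}4\big[u_k-p_k^+-(1-\theta_k)\hat d_k^+\big],\qquad p_k^-\leftarrow p_k^-+\gamma_n\hat d_k^- .$$
>
> **Server update:**
> $$q_k^-\leftarrow q_k^-+\tfrac{\gamma_n}4\big[v_k-q_k^-+\theta_k\check d_k^-\big],\qquad q_k^+\leftarrow q_k^+-\gamma_n\check d_k^+ .$$
>
> **Output at node $i$:** $\bar w_{i,n}=\frac1n\sum_{t\le n}w_{i,t}$, where $w_{i,t}$ is the value in (5) at the start of round $t$.

As in RERCE-Fed, a round uses one broadcast vector, and each scheduled client sends one vector and multiplies once by $N_k$. The client's remaining work is $O(L+K)$, including sign generation. Idle clients can defer updating their averages. The server uses $O(KL)$ memory and operations per round. No node needs another node's data matrix. For WLS, Echo-Fed is a linear protocol.

## IV. Performance Analysis

Our convergence results hold beyond WLS, with $P_k$ the proximal map and $z_k^\star=-\nabla J_k(w^\star)$.

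**A3:** Each $J_k$ is convex with a Lipschitz gradient, and $\sum_kJ_k$ is strongly convex. The Hessians $H_k=\nabla^2J_k(w^\star)$ exist and satisfy, for all $w$,
$$\|\nabla J_k(w)-\nabla J_k(w^\star)-H_k(w-w^\star)\|\le M\|w-w^\star\|^2 .$$
If $M>0$, the noise has uniformly bounded fourth moments.

WLS satisfies A3 with $M=0$, even when every $H_k$ is singular. Constants in $O(\cdot)$ may depend on the problem and the links, but not on $n$.

### A. Mean-Square Convergence

**Theorem 1:** Under A1–A3, for every $\rho>0$, every $C$, and every node $i$, Echo-Fed satisfies $\mathbb E\|w_{i,n}-w^\star\|^2=O(n^{-2/3})$. Moreover,
$$\lim_n\mathbb E\|s_n\|^2=\Pi,\qquad \lim_n\mathbb E\|x_{k,n}\|^2=\|w^\star\|^2+\|z_k^\star\|^2/\rho^2\le\Pi .$$
In particular, it converges in the mean and, for WLS, meets the budget (3).

*Proof:* See Appendix B.

### B. Asymptotic Mean-Square Error

For $i=0,\dots,K$, let $B_{ik}=H_k-\mathbf 1_{\{i=k\}}H$, and define
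$$\boxed{\;\Sigma_i=\frac KC\,H^{-1}\Bigg[\sum_{k=1}^K\frac{B_{ik}^2+\rho^2I}{\sigma_{\eta_k}^{-2}+\sigma_{\zeta_k}^{-2}}\Bigg]H^{-1}.\;}\tag{10}$$

**Theorem 2:** Under A1–A3, at every node $i$, Echo-Fed satisfies
$$n\,\mathbb E\big[(\bar w_{i,n}-w^\star)(\bar w_{i,n}-w^\star)^\top\big]=\Sigma_i+O(n^{-1/6}).$$

*Proof:* See Appendix C.

*Remark 2:* Random scheduling costs exactly the factor $K/C$ and adds no sampling variance at order $1/n$. Also, $\sigma_k^2\le\min\{\sigma_{\eta_k}^2,\sigma_{\zeta_k}^2\}$. A good uplink therefore compensates asymptotically for an arbitrarily poor downlink, even in the client's own estimate.

### C. Optimality

**Theorem 3:** Consider WLS under A1–A2, with every $X_k$ of full column rank. Take any linear protocol that meets the budget (3), possibly with separate downlinks, and let $\hat w_n$ be the estimate of node $i$ after $n$ rounds.

(a) If $\hat w_n$ is square-integrable and $\mathbb E\hat w_n\to w^\star$ for every $y\in\mathcal Y$, then, for every $y$ and every $f\in\mathbb R^L$,
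$$\liminf_n\,n\,\mathbb E\big[(f^\top(\hat w_n-w^\star))^2\big]\ge f^\top\Sigma_if .$$

(b) If the noise is Gaussian, then even when $\hat w_n$ is a biased or nonlinear function of the node's information,
$$\liminf_n\,n\sup_{y\in\mathcal Y}\mathbb E\|\hat w_n-w^\star\|^2\ge\operatorname{tr}\Sigma_i .$$

Echo-Fed attains both bounds, as limits, at all nodes simultaneously.

*Proof:* See Appendix D.

*Remark 3:* The competing protocol may know all data matrices and the future schedule, and may address each client separately. Theorem 3 shows that none of these advantages reduces the error at order $1/n$.

## V. Comparison with Conventional Signaling

Most FL algorithms send the model on the downlink, and a gradient, a model, or a combination of the two on the uplink. The following result bounds their accuracy, whatever step sizes, linear filters, or averaging they use.

**Proposition 2:** In the setting of Theorem 3(a), suppose that for every $y$, with the noise set to zero, the downlink messages converge in mean square to $w^\star$.

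(a) If the noise-free uplink messages converge in mean square to $\lambda(\mu w^\star+z_k^\star/\rho)$ for constants $\lambda\ne0$ and $\mu$, then Theorem 3(a) holds with the $k$th summand of (10) replaced by
$$\sigma_{\zeta_k}^2(B_{ik}-\mu\rho I)^2+\sigma_{\eta_k}^2\rho^2\lambda^{-2}I .$$
The budget forces $\lambda^2(1+\mu^2)\le1$.

(b) If they converge in mean square to $w^\star$ instead, then $n\,\mathbb E\|\hat w_n-w^\star\|^2\to\infty$.

*Proof:* See Appendix D.

With the largest admissible $\lambda$, we obtain the following summands.

| Signaling | Contribution of link $k$ |
|---|---|
| Model down, model up | No $O(1/n)$ rate |
| Model down, gradient up ($\mu=0$) | At least $\sigma_{\zeta_k}^2B_{ik}^2+\sigma_{\eta_k}^2\rho^2I$ |
| Standard ADMM ($\mu=1$) | At least $\sigma_{\zeta_k}^2(B_{ik}-\rho I)^2+2\sigma_{\eta_k}^2\rho^2I$ |
| Echo-Fed | Exactly $\sigma_k^2(B_{ik}^2+\rho^2I)$ |

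When the two directions are equally noisy, gradient signaling has at least twice the asymptotic MSE of Echo-Fed. As the downlink variances tend to zero with the uplink variances fixed, the ratio becomes unbounded for both gradient and standard ADMM signaling.

## VI. Conclusion and Future Work

We showed that RERCE-Fed accumulates link noise without bound. We proposed Echo-Fed, which retains the dual variables, echoes them together with the model, and converges to the exact solution at bounded power. Its error covariance (10) is the asymptotic optimum for linear federated WLS protocols.

The optimality claim concerns linear messages and full-rank local data; nonlinear channel codes are not subject to it. The results are asymptotic, and we report no experiments. The remainder in Theorem 2 contains broadcast interference that does not shrink with the link noise, so the transient may be long at high SNR. Sharp finite-horizon bounds and a matching lower bound for rank-deficient clients remain open.

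## Appendix A: Proof of Proposition 1

Let
$$m_n=\sum_kH_kw_{k,n}+\rho C(w_{0,n}-w_{0,n-1}).$$
For $k\in\mathcal S_n$, multiplying the client update in (4) by $H_k+\rho I$ gives
$$H_k(w_{k,n+1}-w_{k,n})=\rho(s_n+\zeta_{k,n}-w_{k,n+1}).$$
Summing over $\mathcal S_n$ and using the server update, we obtain
$$m_{n+1}-m_n=\rho(|\mathcal S_n|-C)s_n+\rho\sum_{k\in\mathcal S_n}(\eta_{k,n}+\zeta_{k,n}).$$
The first term vanishes for subsets of fixed size. In general, both terms are square-integrable martingale differences, and they are uncorrelated. Hence $\mathbb Em_n=m_1$ and
$$\mathbb E\|m_n-m_1\|^2\ge(n-1)\rho^2L\bar a\sum_k(\sigma_{\eta_k}^2+\sigma_{\zeta_k}^2).$$
For $n\ge3$, the server update gives $\mathbb E\|w_{0,n}\|^2+\mathbb E\|w_{0,n-1}\|^2=O(1+\mathcal E_n)$. Thus $\mathbb E\|m_n-m_1\|^2=O(1+\mathcal E_n)$, which proves the first claim.

Now suppose that $\mathbb Ew_{k,n}\to w^\star$ for all clients. Since $a_{k,n}w_{k,n+1}=w_{k,n+1}-(1-a_{k,n})w_{k,n}$,
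$$\mathbb Ew_{0,n+1}=\frac1C\sum_k\big[\mathbb Ew_{k,n+1}-(1-\bar a)\mathbb Ew_{k,n}\big]\to w^\star .$$
Therefore $m_1=Hw^\star$. However, $m_1-Hw^\star=\rho\big(Cw_{0,1}-\sum_kN_kb_k\big)$, which is nonzero in both stated cases. ∎

## Appendix B: Proof of Theorem 1

Throughout, $c$ and $c'$ denote positive constants independent of $n$, which may change between occurrences. For each pair $(k,\pm)$, define the following quantities.

| Pair | $r$ | $r^\star$ | $e$ | $g$ | $\nu$ |
|---|---|---|---|---|---|
| $(k,+)$ | $q_k^+$ | $w^\star+z_k^\star/\rho$ | $-d_k^+$ | $u_k-q_k^+$ | $1+\theta_k/4$ |
| $(k,-)$ | $p_k^-$ | $w^\star-z_k^\star/\rho$ | $d_k^-$ | $v_k-p_k^-$ | $1+(1-\theta_k)/4$ |

Unindexed sums run over all $2K$ pairs. Put $\tilde r=r-r^\star$ and
$$V=\sum\frac4\nu\big(\|\nu\tilde r+e\|^2+\|e\|^2\big).$$
This is a positive definite quadratic form in the deviations of all copies from their targets.

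*Step 1: The reflections are nonexpansive.* The optimality condition for $P_k$ gives
$$p_k^-=w_k+\nabla J_k(w_k)/\rho,\qquad u_k=w_k-\nabla J_k(w_k)/\rho.\tag{11}$$
Convexity then yields
$$\|\tilde r_k^-\|^2-\|\tilde r_k^++g_k^+\|^2=\frac4\rho\big\langle w_k-w^\star,\nabla J_k(w_k)-\nabla J_k(w^\star)\big\rangle\ge0 .$$
The map $(q_k^+)_k\mapsto(v_k)_k$ is an orthogonal reflection. It sends $(w^\star+z_k^\star/\rho)_k$ to $(w^\star-z_k^\star/\rho)_k$, so $\sum_k\|\tilde r_k^-+g_k^-\|^2=\sum_k\|\tilde r_k^+\|^2$. Together, these give $\sum\|\tilde r+g\|^2\le\sum\|\tilde r\|^2$, that is,
$$2\sum\langle\tilde r,g\rangle\le-\sum\|g\|^2.\tag{12}$$

*Step 2: The residuals control the error.* From (5) and (11),
$$w_k-w_0=\tfrac12(g_k^+-g_k^-),\qquad \sum_k\nabla J_k(w_k)=-\frac\rho2\sum_k(g_k^++g_k^-).\tag{13}$$
Let $\Gamma^2=\sum\|g\|^2$. By (13) and Lipschitz continuity, $\|\sum_k\nabla J_k(w_0)\|\le c\Gamma$. Strong convexity gives $\|w_0-w^\star\|\le c\Gamma$, and so $\|w_k-w^\star\|\le c\Gamma$. Then (11) and $q_k^+=u_k-g_k^+$ give $\|\tilde r\|\le c\Gamma$ for every pair. Hence
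$$V\le c\sum\big(\|g\|^2+\|e\|^2\big).\tag{14}$$
Conversely, (12) implies $\Gamma^2\le4\sum\|\tilde r\|^2$. Thus every $g$, $e$, and $w_i-w^\star$ has norm at most $c\sqrt V$.

*Step 3: Drift.* Write the increment of the vector of all copies as $\gamma_nU_n$. The estimates (8) are conditionally unbiased, and $\mathcal S_n$ is independent of the signs and the noise. In the coordinates $(r,e)$, the vector $\mathbb E_nU_n/\bar a$ therefore has components $(e,\ g/4-\nu e)$. Consequently,
$$\begin{aligned}\bar a^{-1}\langle\nabla V,\mathbb E_nU_n\rangle&=\sum\Big[2\langle\tilde r,g\rangle+\frac4\nu\langle e,g\rangle-8\|e\|^2\Big]\\&\le-\sum\Big[\tfrac13\|g\|^2+2\|e\|^2\Big]\le-cV .\end{aligned}\tag{15}$$
Here we used (12), $\nu\ge1$, the inequality $4\|e\|\|g\|\le6\|e\|^2+\frac23\|g\|^2$, and (14).

*Step 4: Moments.* Since $q_j^--v_j=e_j^--g_j^-$, equation (6) gives $\|s_n\|\le c(1+\sqrt{V_n}/\tau_n)$. The scalars $\phi_k^\pm$ are bounded, so
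$$\|U_n\|\le c\Big(1+\sqrt{V_n}/\tau_n+\sum_k(\|\eta_{k,n}\|+\|\zeta_{k,n}\|)\Big).$$
By induction, all moments used below are finite. Let $\Delta_n=V_{n+1}-V_n$. Expanding the quadratic form and using (15), we get
$$\mathbb E_n\Delta_n\le-c\gamma_nV_n+c'\gamma_n^2(1+V_n/\tau_n^2).$$
Because $\gamma_n/\tau_n^2\to0$, for large $n$ this implies
$$\mathbb E_n\Delta_n\le-c\gamma_nV_n+c'\gamma_n^2.\tag{16}$$

We use an elementary fact. If a nonnegative sequence satisfies $A_{n+1}\le(1-c\gamma_n)A_n+c'\gamma_n^{m+1}$ for large $n$, then $A_n=O(\gamma_n^m)$. Indeed, eventually $\gamma_{n+1}^m\ge(1-c\gamma_n/2)\gamma_n^m$, so the bound $A_n\le D\gamma_n^m$ propagates for any $D\ge2c'/c$. Applying this to (16) gives
$$\mathbb EV_n=O(\gamma_n),\tag{17}$$
which proves the first claim.

If the noise has bounded fourth moments, the same expansion gives
$$\mathbb E_n\Delta_n^2\le c\big[\gamma_n^2V_n(1+V_n/\tau_n^2)+\gamma_n^4(1+V_n^2/\tau_n^4)\big].$$
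Insert this, (16), and (17) into $V_{n+1}^2=V_n^2+2V_n\Delta_n+\Delta_n^2$. For large $n$, we obtain $\mathbb EV_{n+1}^2\le(1-c\gamma_n)\mathbb EV_n^2+c'\gamma_n^3$. Hence
$$\mathbb EV_n^2=O(\gamma_n^2).\tag{18}$$

*Step 5: Power.* Orthogonality of the signs gives
$$\mathbb E\|s_n\|^2=\mathbb E\Big[\|w_0\|^2+\kappa\sum_j\|q_j^+-w_0\|^2+\tau_n^{-2}\sum_j\|q_j^--v_j\|^2\Big].$$
By (17), the first two terms together tend to $\Pi$, and the last is $O(n^{-1/3})$. Likewise,
$$\mathbb E\|x_{k,n}\|^2=\tfrac12\mathbb E\big[\|p_k^+\|^2+\|p_k^-\|^2\big]\to\|w^\star\|^2+\|z_k^\star\|^2/\rho^2 .$$
This limit is at most $\Pi$, because $z_k^\star=-\sum_{j\ne k}z_j^\star$ implies $\|z_k^\star\|^2\le\kappa\sum_j\|z_j^\star\|^2$. Both messages are independent of $\mathcal S_n$, so (3) follows. ∎

## Appendix C: Proof of Theorem 2

We write $O_2(\cdot)$ for a bound on the root-mean-square norm.

*Step 1: Averaged residuals.* Fix $k$ and drop it from the notation. Define
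$$h^+=4p^++\theta q^+,\qquad h^-=4q^-+(1-\theta)p^- .$$
Algorithm 1 and the cancellation (9) give the exact identity
$$\frac{h_{t+1}^\pm-h_t^\pm}{\gamma_t}=a_t\big(g_t^\pm\pm\xi_t^\pm-\theta\varepsilon_td_t^\pm\big).$$
Equivalently,
$$\bar a\,g_t^\pm=\mp a_t\xi_t^\pm+\frac{h_{t+1}^\pm-h_t^\pm}{\gamma_t}+\big[(\bar a-a_t)g_t^\pm+a_t\theta\varepsilon_td_t^\pm\big].$$
The bracket is a martingale difference with second moment $O(\gamma_t)$, by (17). Its sum over $t\le n$ is therefore $O_2(n^{1/6})$.

Let $\tilde h_t$ be $h_t^\pm$ minus its value at the targets, so that $\tilde h_t=O_2(t^{-1/3})$. Summation by parts gives
$$\sum_{t\le n}\frac{\tilde h_{t+1}-\tilde h_t}{\gamma_t}=\frac{\tilde h_{n+1}}{\gamma_n}-\frac{\tilde h_1}{\gamma_1}-\sum_{t=2}^n\big(\gamma_t^{-1}-\gamma_{t-1}^{-1}\big)\tilde h_t=O_2(n^{1/3}).$$
Consequently,
$$\frac1n\sum_{t\le n}g_{k,t}^\pm=\mp\frac1{n\bar a}\sum_{t\le n}a_{k,t}\xi_{k,t}^\pm+O_2(n^{-2/3}).\tag{19}$$

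*Step 2: Linearization.* By A3,
$$\sum_k\nabla J_k(w_{k,t})=\sum_kH_k(w_{k,t}-w^\star)+\delta_t,\qquad \|\delta_t\|\le cMV_t .$$
If $M=0$, then $\delta_t=0$. Otherwise, $\delta_t=O_2(\gamma_t)$ by (18). Combining this with both identities in (13), we obtain, for every node $i$,
$$H(w_{i,t}-w^\star)=-\frac12\sum_k\big[(B_{ik}+\rho I)g_{k,t}^+-(B_{ik}-\rho I)g_{k,t}^-\big]-\delta_t .$$
Averaging over $t$ and using (19) yields
$$H(\bar w_{i,n}-w^\star)=\frac1{n\bar a}\sum_{t\le n}\sum_ka_{k,t}Z_{k,t}+O_2(n^{-2/3}),\tag{20}$$
where
$$\begin{aligned}Z_{k,t}&=\tfrac12\big[(B_{ik}+\rho I)\xi_{k,t}^++(B_{ik}-\rho I)\xi_{k,t}^-\big]\\&=\theta_k(B_{ik}+\varepsilon_{k,t}\rho I)\eta_{k,t}-(1-\theta_k)\Big[B_{ik}+\psi_{k,t}\rho I+\tfrac12\tau_t\chi_{k,t}(B_{ik}-\rho I)\Big]\zeta_{k,t}.\end{aligned}$$

*Step 3: Covariance.* By A1, the vectors $a_{k,t}Z_{k,t}$ are zero-mean and pairwise uncorrelated. The scalars $1,\psi_{k,t},\chi_{k,t}$ are orthonormal, and so are $1,\varepsilon_{k,t}$. Since $\theta_k^2\sigma_{\eta_k}^2+(1-\theta_k)^2\sigma_{\zeta_k}^2=\sigma_k^2$,
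$$\mathbb E\big[a_{k,t}Z_{k,t}Z_{k,t}^\top\big]=\bar a\,\sigma_k^2(B_{ik}^2+\rho^2I)+O(\tau_t^2).$$
The leading term of (20) thus has covariance $n^{-1}H\Sigma_iH+O(n^{-4/3})$. By the Cauchy–Schwarz inequality, the remainder changes the second moment by $O(n^{-1/2}n^{-2/3})=O(n^{-7/6})$. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 2

*Step 1: Error decomposition.* Let $\mathcal G$ comprise the schedule and the seeds. Since $H$ is invertible, it suffices to treat directions of the form $Hf$. By linearity,
$$f^\top H\hat w_n=\ell_n(y)+\sum_k\sum_{t\le n}a_{k,t}\big(\alpha_{k,t}^\top\eta_{k,t}+\beta_{k,t}^\top\zeta_{k,t}\big).\tag{21}$$
The linear functional $\ell_n$ and the vectors $\alpha_{k,t},\beta_{k,t}$ depend on $n$ and $\mathcal G$, but not on $y$. Given $\mathcal G$, (21) is an algebraic identity, valid for all responses and all values of the noise vectors. By A1, for every $y$,
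$$\mathbb E\big[(f^\top H(\hat w_n-w^\star))^2\big]\ge\sum_kD_{k,n},\qquad D_{k,n}=\mathbb E\sum_{t\le n}a_{k,t}\big(\sigma_{\eta_k}^2\|\alpha_{k,t}\|^2+\sigma_{\zeta_k}^2\|\beta_{k,t}\|^2\big).\tag{22}$$
The numbers $D_{k,n}$ do not depend on $y$, so we may bound each of them using a different response vector. Every $y$ has a positive multiple in $\mathcal Y$. Asymptotic unbiasedness therefore gives $\mathbb E\ell_n(y)\to f^\top\sum_jb_j$ for every $y$.

*Step 2: An identity for one link.* Fix $k$ and $y$. Let $x_t^\circ$ and $s_t^\circ$ be the messages on link $k$ in the noise-free run with responses $y$. They are the conditional means of the actual messages given $\mathcal G$. Let $y^{(k)}$ agree with $y$ at client $k$ and vanish elsewhere.

Evaluate (21) with responses $y^{(k)}$, with
$$\zeta_{k,t}=s_t^\circ,\qquad \eta_{k,t}=-x_t^\circ,$$
and with all other noise equal to zero. By induction on the round, the server and all clients other than $k$ receive and send only zeros. Meanwhile, client $k$ receives $s_t^\circ$ and sends $x_t^\circ$, exactly as in the noise-free run with $y$.

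The left side of (21) thus equals $0$ if $i\ne k$, and $\ell_n(y)$ if $i=k$. In either case,
$$\sum_{t\le n}a_{k,t}\big(\alpha_{k,t}^\top x_t^\circ-\beta_{k,t}^\top s_t^\circ\big)=\ell_n(y^{(k)})-\mathbf 1_{\{i=k\}}\ell_n(y).$$
The expectation of the right side tends to
$$f^\top\big(b_k-\mathbf 1_{\{i=k\}}Hw^\star\big)=f^\top(B_{ik}w^\star+z_k^\star).$$
Whenever this limit is nonzero, the Cauchy–Schwarz inequality gives
$$\liminf_n\,nD_{k,n}\ge\frac{\big[f^\top(B_{ik}w^\star+z_k^\star)\big]^2}{\mathcal I_k(y)},\tag{23}$$
where
$$\mathcal I_k(y)=\limsup_n\frac1n\,\mathbb E\sum_{t\le n}a_{k,t}\Big(\frac{\|x_t^\circ\|^2}{\sigma_{\eta_k}^2}+\frac{\|s_t^\circ\|^2}{\sigma_{\zeta_k}^2}\Big).$$
The bound is infinite if $\mathcal I_k(y)=0$.

*Step 3: Theorem 3(a).* The pair $(w^\star,z_k^\star)$ can be prescribed freely. Indeed, set $z_j^\star=-z_k^\star/(K-1)$ for $j\ne k$, and $y_j=X_j(w^\star+H_j^{-1}z_j^\star)$ for all $j$. For these responses, $\Pi=\|w^\star\|^2+\|z_k^\star\|^2/\rho^2$.

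For $f\ne0$, let $T=\big(f^\top(B_{ik}^2+\rho^2I)f\big)^{1/2}$, and choose
$$w^\star=\frac RT\,B_{ik}f,\qquad z_k^\star=\frac RT\,\rho^2f .$$
Then $\Pi=R^2$, so (3) and Jensen's inequality give $\mathcal I_k(y)\le\bar aR^2/\sigma_k^2$. The numerator in (23) is $R^2T^2$. Therefore
$$\liminf_n\,nD_{k,n}\ge\bar a^{-1}\sigma_k^2\,f^\top(B_{ik}^2+\rho^2I)f.\tag{24}$$
Summing over $k$ in (22) proves (a).

*Step 4: Theorem 3(b).* Let $\mathcal R_n$ be the worst-case MSE over $\mathcal Y$. We may assume that $\liminf_nn\mathcal R_n$ is finite and pass to a subsequence attaining it. We may also assume $\|\hat w_n\|\le R$, since projection onto this ball cannot increase the error on $\mathcal Y$.

For horizon $n$, give $y$ the prior $\mathcal N(0,n^{-1/2}I)$. The set $\mathcal Y$ contains a ball about the origin, so $\Pr(y\notin\mathcal Y)=O(e^{-c\sqrt n})$. By the Cauchy–Schwarz inequality, the Bayes risk of $\hat w_n$ is at most $\mathcal R_n+o(1/n)$.

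Given $\mathcal G$, the node's information and $w^\star$ are jointly Gaussian and zero-mean. The posterior mean is therefore a linear estimate. Write its noise-free part as $F_ny$, write $w^\star=Fy$, and let $D_n$ be the mean-square norm of its noise part. Since the posterior mean minimizes the Bayes risk,
$$n^{-1/2}\,\mathbb E\|F_n-F\|_{\mathrm F}^2+D_n\le\mathcal R_n+o(1/n).$$
Hence $\mathbb E\|F_n-F\|_{\mathrm F}^2=O(n^{-1/2})$, and this estimate is asymptotically unbiased along the subsequence. Steps 1–3 apply along any subsequence. Summing (24) over $k$, with $Hf$ ranging over an orthonormal basis, gives $\liminf nD_n\ge\operatorname{tr}\Sigma_i$. This proves (b).

*Step 5: Attainment.* Theorem 2 gives equality in (a). For (b), the MSE of Echo-Fed has the form $Q_n(b)+D_n'$, where $Q_n$ is a positive semidefinite quadratic form in $b=(b_1,\dots,b_K)$ and $D_n'$ does not depend on $b$. Theorem 2 at $b=0$ gives $nD_n'\to\operatorname{tr}\Sigma_i$. At any other $b$, it then gives $nQ_n(b)\to0$. Pointwise convergence of quadratic forms is uniform on bounded sets, and $b$ is bounded on $\mathcal Y$. This completes the proof of Theorem 3.

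*Step 6: Proposition 2.* In case (a), let $s=w^\star$ and $x=\lambda(\mu w^\star+z_k^\star/\rho)$ be the limiting messages. By Step 3, they can be prescribed freely. We have
$$\mathcal I_k(y)=\bar a\Big(\frac{\|x\|^2}{\sigma_{\eta_k}^2}+\frac{\|s\|^2}{\sigma_{\zeta_k}^2}\Big),\qquad B_{ik}w^\star+z_k^\star=(B_{ik}-\mu\rho I)s+\frac\rho\lambda x .$$
Choosing $s=\sigma_{\zeta_k}^2(B_{ik}-\mu\rho I)f$ and $x=\sigma_{\eta_k}^2\rho f/\lambda$ in (23) gives the stated summand. The maximum of $\|x\|^2$ subject to $\|w^\star\|^2+\|z_k^\star\|^2/\rho^2\le R^2$ is $\lambda^2(1+\mu^2)R^2$, which gives the restriction on $\lambda$.

In case (b), choose $w^\star=0$ and $z_k^\star=f\ne0$. Then $\mathcal I_k(y)=0$, while the numerator in (23) is positive. The claim follows from (22). ∎
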